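\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\bV}{\overline{\mathcal V}}
\newcommand{\g}{\mathfrak g}
\newcommand{\bg}{\overline{\mathfrak g}}
\newcommand{\ad}{\operatorname{ad}}

\title{Closed-form exact estimators in bilinear\\ stochastic heat equations: a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

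\begin{document}
\maketitle

\begin{abstract}
The heat equation on a torus of any dimension, with finitely many multiplicative noises and arbitrary real-analytic coefficients, is observed through finitely many linear measurements. We prove that the diffusivity can be computed exactly from such data, for some initial condition, if and only if the equation has a factor on which the noise does not act. In all other cases the distributions of the data form a dominated family. We also prove that all non-redundant measurements of all non-zero solutions have joint densities if and only if the noise is not constant in space, the equation has no symmetry, and its variables do not separate. No bracket condition is assumed, and one Wiener process can be enough in every dimension.

\smallskip
\noindent{\bf AMS 2020:} Primary 62M05; Secondary 60H15, 60H07.
\end{abstract}

\section{Introduction}

A statistical model is a family $\mathbf P^\theta$, $\theta\in\Theta$, of possible distributions of the data. The model is {\em dominated} if all $\mathbf P^\theta$ have densities with respect to one probability measure. This is the first requirement of the likelihood theory of regular models \cite{IK}. At the other extreme are the models with an {\em exact estimator}, a function of the data that equals $\theta$ with $\mathbf P^\theta$-probability one for every $\theta$. When $\Theta$ is an interval, the two properties exclude each other, because a probability measure cannot charge uncountably many disjoint sets.

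Stochastic parabolic equations produce models of both kinds. For diagonalizable equations with additive space-time white noise, finitely many Fourier coefficients give a regular model, and the parameter is identified only in a limit \cite{HKR,HR}. The asymptotic theory extends to operators that do not commute \cite{LR}. Cialenco and Lototsky \cite{CL} discovered that multiplicative noise can behave differently. If $du-\theta u_{xx}\,dt=u\,dW$ on $(0,\pi)$ with zero boundary conditions, then any two non-zero sine coefficients of $u$ give
\begin{equation}\label{CLformula}
\theta=\frac1{T(k^2-n^2)}\ln\frac{u_n(T)u_k(0)}{u_k(T)u_n(0)} .
\end{equation}
They called such formulas {\em closed-form exact estimators}. The construction was carried over to fractional noise in \cite{C10}; see also \cite{CCG} and the survey \cite{C18}. These works rely on a decoupling of the equation into scalar ones. The estimators in \cite{JR,PT}, which do not need such a decoupling, use infinitely many values of the solution.

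Which bilinear equations admit a formula like \eqref{CLformula}? This paper answers the question for the It\^o equation
\begin{equation}\label{main}
du-(\theta\Delta u+c\,u)\,dt=\sum_{j=1}^m V_j\,u\,dW_j(t),\qquad 0<t\le T,\quad u(0)=u_0,
\end{equation}
on the torus $\T=\R^d/2\pi\Z^d$, where $c,V_1,\dots,V_m$ are arbitrary real-analytic functions. The data are finitely many linear measurements of $u$, such as point values or Fourier coefficients, taken at finitely many times. There are two main results.
\begin{itemize}
\item {\bf Exact estimators} (Theorem \ref{th:exact}). If the equation has a factor on which the noise does not act, then, for a suitable initial condition, two point values determine $\theta$. Otherwise the model is dominated, whatever the initial condition and the measurements, and no measurable function of the data is an exact estimator. For constant $c$, the first case occurs exactly when all $V_j$ are constant in a common direction.
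\item {\bf Densities} (Theorem \ref{th:density}). All non-redundant measurements of all non-zero solutions have joint densities if and only if some $V_j$ is not constant, the equation has no symmetry, and its variables do not separate.
\end{itemize}

The second result belongs to the theory of hypoellipticity in infinite dimensions. Ocone \cite{O} obtained densities for finite-dimensional projections of bilinear equations from a H\"ormander condition and checked that condition in examples from filtering. Theorems of this type for other equations are in \cite{BT,GH,MP}. The general ones take the bracket condition as a hypothesis, to be verified for each equation. For \eqref{main}, the simplest brackets are generated by the operation $(f,g)\mapsto\nabla f\cdot\nabla g$, whose formal properties are studied in \cite{MM}. The same operation underlies the saturation property in bilinear control. Duca and Nersesyan \cite{DN} characterized the saturating spaces spanned by the constants and pairs $\cos(k\cdot x),\ \sin(k\cdot x)$, and special saturating families on other manifolds are constructed in \cite{BDP,P}. Here the coefficients are given rather than chosen. Moreover, the first result covers equations for which the bracket condition fails.

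Section \ref{sec:setting} reduces both results to statements about the Lie algebra of the equation. Section \ref{sec:grad} describes the spaces of periodic analytic functions that are closed under $\nabla f\cdot\nabla g$. In Section \ref{sec:Lie} we deduce the key fact: unless there is a noise-free factor, the Laplacian itself is a limit of linear combinations of brackets, so that a change of $\theta$ can be imitated by a change of the noise. The main theorems follow in Section \ref{sec:main}.

For an illustration, take one Wiener process and a real-analytic function $V$ on the circle:
\begin{equation}\label{circle}
du-\theta u_{xx}\,dt=V(x)\,u\,dW(t).
\end{equation}
The results of Section \ref{sec:main} then read as follows.

\begin{theorem}
Let $u$ solve \eqref{circle} with $\theta>0$.
\begin{enumerate}
\item[(C1)] If $V$ is constant and $u_0=2+\cos x$, then
$\displaystyle \theta=\frac1T\ln\frac{u(T,0)+u(T,\pi)}{2\,(u(T,0)-u(T,\pi))}$.
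\item[(C2)] If $V$ is not constant, then, for every $u_0$, a Borel function of finitely many point values and Fourier coefficients of $u$ equals $\theta$ with positive probability for at most countably many $\theta$.
\item[(C3)] The vector $(u(t_i,x_i))_{i\le N}$ has a density for all $u_0\ne0$ and all distinct points $(t_i,x_i)$ with $t_i>0$ if and only if $V$ is preserved by no reflection and no non-trivial rotation.
\end{enumerate}
\end{theorem}

Thus on the circle only the diagonalizable equations have closed-form exact estimators. The function $V=\cos x$ shows that (C2) is not a consequence of (C3): the data can satisfy deterministic relations, but these relations never reveal $\theta$.

\section{Bilinear Heat Equations and Finite Samples}\label{sec:setting}

Throughout, $\theta>0$, the coefficients of \eqref{main} are real-valued and real-analytic, $u_0\in L_2(\T)$ is deterministic, and $W=(W_1,\dots,W_m)$ is a standard Wiener process. Functions on a torus are identified with periodic functions, and with the corresponding multiplication operators. Put
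$$
V=(V_1,\dots,V_m),\qquad q=c-\frac12\sum_jV_j^2,\qquad \cA=\theta\Delta+q,
$$
so that $\cA$ is the drift of \eqref{main} in the Stratonovich form. A function $f$ {\em splits along} a subspace $E\subset\R^d$ if $\partial_\xi\partial_\eta f=0$ for all $\xi\in E$, $\eta\in E^\perp$. For periodic $f$ this means that the Fourier coefficients vanish outside $E\cup E^\perp$. In that case $f=f'+f''$, where $f'$ and $f''$ are periodic, $f'$ is constant along $E^\perp$, and $f''$ is constant along $E$.

\begin{definition}
(a) Equation \eqref{main} has a {\tt noise-free factor} if there is a subspace $E\neq\{0\}$, possibly $E=\R^d$, such that every $V_j$ is constant along $E$ and $q$ splits along $E$.\\
(b) It is {\tt separable} if $q,V_1,\dots,V_m$ split along a common subspace other than $\{0\}$ and $\R^d$.\\
(c) It is {\tt symmetric} if some isometry of $\T$ other than the identity preserves $q,V_1,\dots,V_m$.
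\end{definition}

\begin{definition}
A {\tt finite sample} is a vector
$$
Y=\big(\langle u(t_1),\varphi_1\rangle,\dots,\langle u(t_N),\varphi_N\rangle\big),
$$
where $t_i\in(0,T]$ and the $\varphi_i$ are real distributions on $\T$. It is {\tt non-redundant} if, for every $t$, the $\varphi_i$ with $t_i=t$ are linearly independent. The law of $Y$ is denoted by $\mathbf P^\theta$.
\end{definition}

A closed-form exact estimator in the sense of \cite{CL} involves finitely many values $u_k(t)$. For a fixed $u_0$, it is therefore a Borel function of a finite sample.

We use the standard pathwise form of the equation. Let $\mathbf W$ be the Banach space of continuous paths $w:[0,T]\to\R^m$ with $w(0)=0$. For a differential operator $\cB$ and $z\in\R^m$, the operator $\cB^z=e^{-z\cdot V}\cB e^{z\cdot V}$ is a polynomial in $z$. Let $S(t,s)$ be the evolution operator of
\begin{equation}\label{robust}
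\dot v=\cA^{w(t)}v,
\end{equation}
and put $U(t,s)=e^{w(t)\cdot V}S(t,s)e^{-w(s)\cdot V}$ and $u(t)=U(t,0)u_0$. By the It\^o formula, the choice $w=W$ gives the solution of \eqref{main}. In this way $Y$ becomes a function $Y(\theta,w)$.

\begin{lemma}\label{lem:path}
For $s<t$, the operator $U(t,s)$ and its transpose map distributions to real-analytic functions. If $u_0\ne0$, then $u(t)\ne0$. The map $Y$ is real-analytic on $(0,\infty)\times\mathbf W$.
\end{lemma}

\begin{proof}
The operator $\cA^{w(t)}-\theta\Delta$ has order one, with coefficients continuous in $t$ and holomorphic in $x$ in a fixed strip. For real $\alpha$ and small $\sigma>0$, the usual energy estimate therefore holds in the norm
$\big(\sum_k(1+|k|^2)^\alpha e^{2\sigma(t-s)|k|}|v_k|^2\big)^{1/2}$, where $v_k$ are the Fourier coefficients. It applies to \eqref{robust}, to its Galerkin approximations, and, with time reversed, to the adjoint equation. It is locally uniform in complex $w$ and complex $\theta$ with $\operatorname{Re}\theta>0$. The Galerkin approximations are holomorphic in $(\theta,w)$, and hence so is their limit. This gives the first and third claims. The second is backward uniqueness \cite{LM}: a solution of $\|\dot v-\theta\Delta v\|_{L_2}\le C\|v\|_{H^1}$ that vanishes at some time vanishes at all earlier times.
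\end{proof}

Put $\psi_i(t)=U(t_i,t)^*\varphi_i$ for $t<t_i$, and $\psi_i(t)=0$ for $t\ge t_i$. Replacing $w$ by $w+\varepsilon h$ with smooth $h\in\mathbf W$ has the same effect on $u$ as adding $\varepsilon\dot h\cdot V$ to $\cA$. By Duhamel's formula,
\begin{equation}\label{derivs}
D_hY_i=\sum_j\int_0^T\langle V_ju(t),\psi_i(t)\rangle\,\dot h_j(t)\,dt,\qquad
\partial_\theta Y_i=\int_0^T\langle\Delta u(t),\psi_i(t)\rangle\,dt .
\end{equation}
The integrands are bounded, since $\psi_i$ is smooth near $t=0$ and $u$ is smooth near $t=t_i$.

Let $\g$ be the smallest real vector space of differential operators that contains $V_1,\dots,V_m$ and is stable under commutation with $\cA,V_1,\dots,V_m$. By the Jacobi identity, $\g$ is a Lie algebra. The next lemma is a pathwise version of the arguments in \cite{O,MP}.

\begin{lemma}\label{lem:brackets}
The following holds for almost every $w$. If $a\in\R^N$ is orthogonal to the range of $D_wY(\theta,w)$ and $\psi=\sum_ia_i\psi_i$, then
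$$
\langle\cB u(t),\psi(t)\rangle=0\qquad\text{for all }\cB\in\g,\ t\in(0,T)\setminus\{t_1,\dots,t_N\}.
$$
\end{lemma}

\begin{proof}
Take $w$ with covariations $[w_j,w_k](t)=\delta_{jk}t$ along the dyadic partitions. Fix an open interval $I\subset(0,T)$ containing no $t_i$. Let $\mathcal N$ be the space of differential operators $\cB$ on $\T$ with $\langle\cB u,\psi\rangle=0$ on $I$. By \eqref{derivs}, $V_j\in\mathcal N$.

The functions $v=e^{-w\cdot V}u$ and $\tilde\psi=e^{w\cdot V}\psi$ solve \eqref{robust} and its adjoint, so they belong to $C^1(I;C^\infty(\T))$. For $\cB\in\mathcal N$, the function $p(t,z)=\langle\cB^zv(t),\tilde\psi(t)\rangle$ is a polynomial in $z$ with $C^1$ coefficients. At $z=w(t)$ we have
$$
p=0,\qquad \partial_{z_j}p=\langle[\cB,V_j]u,\psi\rangle,\qquad \partial_tp=\langle[\cB,\cA]u,\psi\rangle .
$$
The quadratic variation of $p(t,w(t))$ is $\int|\nabla_zp(t,w(t))|^2dt$, and it is zero. Hence $[\cB,V_j]\in\mathcal N$. By iteration, all $z$-derivatives of $p$ vanish at $z=w(t)$. Therefore $p\equiv0$, and $[\cB,\cA]\in\mathcal N$.
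\end{proof}

To pass from derivatives to distributions, we use analyticity as in \cite{AKSS}, together with the stratification method \cite{DLS}.

\begin{lemma}\label{lem:laws}
{\rm (a)} If $D_wY(\theta,w)$ has rank $N$ for some $w$, then $\mathbf P^\theta$ has a density.\\
{\rm (b)} Suppose that, for every $\theta$ and almost every $w$, the vector $\partial_\theta Y$ lies in the range of $D_wY$. Then the family $\mathbf P^\theta$, $\theta>0$, is dominated, and it is continuous in total variation outside a discrete subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
First, an analytic function $M\not\equiv0$ on $\mathbf W$ satisfies $M(W)\ne0$ almost surely. To see this, let $W^n$ be the dyadic polygonal interpolation of $W$, and take a dyadic polygonal path $h$ with $M(h)\ne0$. With probability tending to one, $M(h+W-W^n)\ne0$. On this event $M(\cdot+W-W^n)$ is a non-zero analytic function on the finite-dimensional space carrying $W^n$. The claim follows because $W^n$ has a density and is independent of $W-W^n$.

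Next, let $\pi$ consist of $r$ coordinates of $Y$, and let $h_1,\dots,h_r$ be orthonormal in the Cameron--Martin space. Put $M(\theta,w)=\det(D_{h_k}\pi_l)$, and suppose that $M(\theta_0,\cdot)\not\equiv0$. Write $W=\sum\zeta_kh_k+W'$, with $\zeta$ standard Gaussian and independent of $W'$. Given $W'$, the map $\zeta\mapsto\pi(\theta_0,W)$ is a local diffeomorphism at almost every point. This has two consequences.
\begin{enumerate}
\item[(i)] The vector $\pi(\theta_0,W)$ has a density.
\item[(ii)] For Borel $D\subset\mathbf W$, the image under $\pi(\theta,\cdot)$ of the Wiener measure restricted to $D$ is continuous in total variation at $\theta_0$.
\end{enumerate}
For (ii), fix $W'$ and approximate the restricted density of $\zeta$ in $L_1$ by a finite sum of continuous functions. Choose each of them supported in a ball on which the maps are diffeomorphisms for all $\theta$ near $\theta_0$. Then change variables and integrate over $W'$.

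Since the Cameron--Martin space is dense in $\mathbf W$, (i) with $r=N$ proves (a).

For (b), let $r$ be the largest rank of $D_wY$, attained at $(\theta^*,w^*)$. If $r=0$, then $Y$ is constant. Otherwise choose $\pi$ and $h_k$ with $M(\theta^*,w^*)\ne0$. The set $Z=\{\theta:M(\theta,w^*)=0\}$ is discrete, and (i), (ii) hold for $\theta_0\notin Z$.

On the open set $\{M\ne0\}$, the range of $D_wY$ has dimension $r$ and varies continuously. It contains $\partial_\theta Y$ on a dense subset, and so everywhere on this set. The full differentials of $Y$ and $\pi$ therefore have the same kernel there. By the implicit function theorem, $\{M\ne0\}$ is covered by countably many open sets $I_n\times D_n$ on which $Y=\kappa_n(\pi)$, with $\kappa_n$ continuous on an open subset of $\R^r$.

By (i), the laws $\mathbf P^\theta$, $\theta\notin Z$, are dominated by a mixture of the images of a Gaussian measure under the maps $\kappa_n$. Adding the countably many laws with $\theta\in Z$ gives a dominating measure for the whole family. For $\theta_0\notin Z$, the sets $D_n$ with $\theta_0\in I_n$ cover almost all of $\mathbf W$. Making them disjoint and applying (ii) to each gives continuity at $\theta_0$.
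\end{proof}

\section{Gradient Algebras}\label{sec:grad}

Write $\Gamma(f,g)=\nabla f\cdot\nabla g$, and let $H_f$ be the Hessian of $f$. Since
\begin{equation}\label{gamma}
[[\cA,f],g]=2\theta\,\Gamma(f,g),
\end{equation}
the functions in $\g$ form a space closed under $\Gamma$. Such a space need not be closed under multiplication, so the Stone--Weierstrass theorem does not apply to it. This section provides a substitute.

\begin{definition}
Let $X$ be a finite disjoint union of flat tori, possibly of different dimensions.\\
(a) A {\tt gradient algebra} on $X$ is a vector space $\cV$ of real-analytic functions that is closed under $\Gamma$. Its closure in $C^\infty(X)$ is denoted by $\bV$.\\
(b) For $k\ge1$, the space $\cP_k(x)$ of {\tt leading terms} consists of the Taylor terms of degree $k$ at $x$ of those $f\in\cV$ whose derivatives of orders $1,\dots,k-1$ vanish at $x$.\\
(c) A point $x$ is {\tt regular} if, for every $k\geq1$, $\cP_k(x)$ contains all homogeneous polynomials of degree $k$.
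\end{definition}

The space $\bV$ is closed under $\Gamma$. It has the same leading terms as $\cV$, because jets of a given order form a finite-dimensional space. The use of leading terms is borrowed from the theory of transitive Lie algebras \cite{SS}.

\subsection{Functions of the Hessian}

For $F\in\cV$ and $|t|\sup\|H_F\|<1$, the map $\Phi_t(x)=x+t\nabla F(x)$ is a diffeomorphism of $X$. Define $F_t$ by $F_t\circ\Phi_t=F+\frac t2|\nabla F|^2$. Differentiation gives
\begin{equation}\label{HJ}
\nabla F_t\circ\Phi_t=\nabla F,\qquad H_{F_t}\circ\Phi_t=H_F(I+tH_F)^{-1},\qquad
\partial_tF_t+\tfrac12\Gamma(F_t,F_t)=0 .
\end{equation}

\begin{lemma}\label{lem:HJ}
Let $F,G,G'\in\cV$, and let $t$ be as above.
\begin{enumerate}
\item[\rm(a)] $\nabla^kG(\nabla F,\dots,\nabla F)\in\cV$ for every $k\ge1$.
\item[\rm(b)] $F_t\in\bV$, and $f\mapsto f\circ\Phi_t$ is a bijection of $\bV$.
\item[\rm(c)] $\nabla G\cdot g(H_F)\nabla G'\in\bV$ for every $g\in C^\infty(\R)$.
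\end{enumerate}
\end{lemma}

\begin{proof}
By the last identity in \eqref{HJ} and induction, the Taylor coefficients of $F_t$ at $t=0$ lie in $\cV$. The function $G_t=G\circ\Phi_t^{-1}$ satisfies $\partial_tG_t+\Gamma(F_t,G_t)=0$. So its Taylor series is $\sum t^kD_kG$, where $D_0$ is the identity and the $D_k$ are differential operators preserving $\cV$. The coefficients of the inverse formal series are polynomials in the $D_k$, and they also preserve $\cV$. The inverse series is the Taylor series of $G\circ\Phi_t$, and (a) follows.

Pair $F_t$ or $G\circ\Phi_t^{\pm1}$ with a distribution that annihilates $\cV$. The result is an analytic function of $t$ whose Taylor series at $0$ is zero. By the Hahn--Banach theorem, these functions lie in $\bV$. Part (b) follows by continuity of composition.

By (b), $\bV$ contains
$$
\Gamma(G\circ\Phi_t^{-1},G'\circ\Phi_t^{-1})\circ\Phi_t=\nabla G\cdot(I+tH_F)^{-2}\nabla G' .
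$$
Differentiating at $t=0$ gives (c) for polynomials. A general $g$ is a $C^\infty$ limit of polynomials $g_n$ near a compact interval containing the spectra of all $H_F(x)$. Then $g_n(H_F)\to g(H_F)$ in $C^\infty(X)$. This follows, after a cut-off, from Fourier inversion and the bound $\|e^{isH_F}\|_{C^k}\le C_k(1+|s|)^k$.
\end{proof}

\subsection{Splitting of the Variables}

\begin{theorem}\label{th:split}
Let $\cV$ be a gradient algebra on $\T$. There is an orthogonal decomposition $\R^d=E_0\oplus E_1\oplus\dots\oplus E_r$, with $r\ge0$ and $E_i\ne\{0\}$ for $i\ge1$, that has the following properties.
\begin{enumerate}
\item For $i\ge1$, the quotient $\T_i=E_i/(E_i\cap2\pi\Z^d)$ is a torus.
\item Every $f\in\cV$ has the form $f(x)={\rm const}+\sum_{i=1}^rf_i(x_i)$, where $x_i$ is the projection of $x$ on $E_i$ and $f_i$ is a real-analytic function on $\T_i$.
\item For almost every $x$ and all $i,k\ge1$, the space $\cP_k(x)$ contains all homogeneous polynomials of degree $k$ on $E_i$.
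\end{enumerate}
\end{theorem}

\begin{proof}
Let $U_k$ be the set of points $x$ at which, for each $l\le k$, the space of jets $(\nabla f,\dots,\nabla^lf)(x)$, $f\in\cV$, has its largest dimension. Let $\Pi_k(x)$ be the orthogonal projection on $\cP_k(x)$ in the space of homogeneous polynomials of degree $k$.

Given $x\in U_k$, choose finitely many functions whose jets at $x$ form bases of these jet spaces. By Cramer's rule, there are periodic analytic functions $\delta$ and $P$, the first scalar and the second matrix-valued, such that
\begin{equation}\label{mero}
\delta(x)\ne0,\qquad\{\delta\ne0\}\subset U_k,\qquad \Pi_k=P/\delta\ \text{ on }\{\delta\ne0\}.
\end{equation}
In particular, $U_k$ is open and has full measure.

In Steps 1 and 2 we fix $x\in U_k$ and $F\in\cV$, and put $v=\nabla F(x)$ and $H=H_F(x)$. By recurrence of linear flows on the torus, there are $t_n\to\infty$ with $t_nv\to0$ in $\T$.

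{\em Step 1: the span of the gradients is constant.} Take $k=1$, and identify $\cP_1$ with the span of the gradients. For $f\in\bV$ we have $\Pi_1\nabla f=\nabla f$ on $U_1$. Differentiating along a vector $e$ gives $(\partial_e\Pi_1)\nabla f=(I-\Pi_1)H_fe$. With $f=F_t$, \eqref{HJ} yields, for small $t$,
$$
(\partial_e\Pi_1)(x+tv)\,v=\big(I-\Pi_1(x+tv)\big)H(I+tH)^{-1}e .
$$
By \eqref{mero} and analytic continuation, this holds whenever $\delta(x+tv)\det(I+tH)\ne0$. Along $t_n$ the right side tends to zero, so $(\partial_e\Pi_1)(x)v=0$. As $F$ is arbitrary, $(\partial_e\Pi_1)\Pi_1=0$. The derivative $\partial_e\Pi_1$ is the sum of this matrix and its transpose, so it vanishes. By \eqref{mero}, $\Pi_1$ is constant on $U_1$. Denote its range by $E$. All functions in $\cV$ are constant along $E^\perp$.

{\em Step 2: all $\cP_k$ are constant.} By Lemma \ref{lem:HJ}(b), for small $t$,
\begin{equation}\label{transport}
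\cP_k(x+tv)=\{p\circ(I+tH)^{-1}:\ p\in\cP_k(x)\}.
\end{equation}
The projection $R(t)$ on the right side is a bounded rational function of $t$, so it has a limit $R(\infty)$. By analytic continuation, $\Pi_k(x+tv)=R(t)$ whenever $\delta(x+tv)\ne0$. Hence, for small $s$,
$$
\Pi_k(x+sv)=\lim_n\Pi_k\big(x+(s+t_n)v\big)=R(\infty).
$$
So the derivatives of $\Pi_k$ along $E$ vanish on $U_k$. Those along $E^\perp$ vanish by Step 1. By \eqref{mero}, $\cP_k(x)$ is a fixed space $\cP_k$ for $x\in U_k$.

Now \eqref{transport} shows that $\cP_k$ is invariant under $p\mapsto p\circ(I+tH_F(x))$ for small $t$. This condition is polynomial in $t$ and closed in $x$, so it holds for all $t$ and $x$.

{\em Step 3: the subspaces $E_i$.} Define
$$
\Xi=\{\xi\in\R^d:\ (\xi\cdot z)^k\in\cP_k\text{ for all }k\ge1\}.
$$
This set is closed and stable under multiplication by real numbers. Taking leading terms at a point of $\bigcap U_k$, we see that $\Gamma(\cP_{a+1},\cP_{b+1})\subset\cP_{a+b}$ when $a+b\ge1$. Also,
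$$
\Gamma\big((\xi\cdot z)^{a+1},(\eta\cdot z)^{b+1}\big)=(a+1)(b+1)(\xi\cdot\eta)\,(\xi\cdot z)^a(\eta\cdot z)^b .
$$
So if $\xi,\eta\in\Xi$ are not orthogonal, their span lies in $\Xi$; non-orthogonality plays the same role for Fourier modes in \cite{DN}. Since $\Xi$ is closed, the sum of two non-orthogonal subspaces contained in $\Xi$ is contained in $\Xi$. The maximal non-zero subspaces $E_1,\dots,E_r$ contained in $\Xi$ are therefore mutually orthogonal, and they cover $\Xi\setminus\{0\}$. Let $E_0$ be the orthogonal complement of their sum. Powers of linear forms span the homogeneous polynomials, so property 3 holds on $\bigcap U_k$.

By Step 2, $(I+tH_F(x))E_i\subset\Xi$ for $i\ge1$. For small $t$ this subspace is not orthogonal to $E_i$, so it lies in $E_i$. Thus every Hessian preserves every $E_i$, and each $F\in\cV$ splits along $E_0,\dots,E_r$.

{\em Step 4: the functions are constant along $E_0$.} Fix $F\in\cV$. Take $x\in\bigcap U_k$ near which the eigenvalues of $H_F|_E$ have constant multiplicities; such points are dense. Let $\mu$ be one of these eigenvalues and $Q$ its eigenprojection. Both are smooth near $x$. Choose $G\in\cV$ with $Q\nabla G(x)\ne0$. Let $g(s)=(s-\mu(x))^k$ near $\mu(x)$, and let $g$ vanish near the other eigenvalues. Near $x$,
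$$
\nabla G\cdot g(H_F)\nabla G=|Q\nabla G|^2\,(\mu-\mu(x))^k .
$$
By Lemma \ref{lem:HJ}(c), $(\nabla\mu(x)\cdot z)^k\in\cP_k$ for every $k$. So $\nabla\mu(x)\in\Xi$, and $\nabla\mu(x)\perp E_0$.

Summing over the eigenvalues gives $\Delta\partial_\xi F=0$ for $\xi\in E_0$, first on a dense set and then everywhere. The function $\partial_\xi F$ is periodic, harmonic, and of mean zero, so it vanishes.

Consequently, the Fourier coefficients of $f\in\cV$ vanish outside $\{0\}\cup E_1\cup\dots\cup E_r$. Let $f_i$ be the part of the Fourier series with frequencies in $E_i\setminus\{0\}$. By property 3 with $k=1$, the integer vectors in $E_i$ span $E_i$. This proves properties 1 and 2.
\end{proof}

\subsection{Localization}\label{sec:loc}

Let $\cV$ be a gradient algebra on a disjoint union $X$ of flat tori $\T_l$, $l\in J$, covered by Euclidean spaces $E_l$. Fix $i\in J$ for which $n=\dim E_i$ is the largest, and assume that $\T_i$ has a regular point. We show that $\bV$ contains functions of small support, apart from the copies forced by symmetries.

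A similarity is a bijection $\gamma$ between Euclidean spaces that multiplies all distances by a number $s_\gamma>0$. Let $\Sigma$ be the set of similarities $\gamma$ from $E_i$ onto some $E_l$, $l\in J$, such that
\begin{equation}\label{cov}
F\circ\gamma-s_\gamma^2F\ \text{ is constant on $E_i$ for every }F\in\cV .
\end{equation}
Ratios other than one do occur: take the algebra generated by the function equal to $\cos x$ on one circle and to $\frac14\cos2x$ on another.

\begin{lemma}\label{lem:link}
Let $x\in E_i$ be regular and let $y\in E_l$. Suppose that $H_F(y)=0$ implies $H_F(x)=0$ for all $F\in\cV$. Then $y=\gamma(x)$ for some $\gamma\in\Sigma$.
\end{lemma}

\begin{proof}
We first show that $\nabla F(y)=0$ implies $\nabla F(x)=0$. Suppose instead that $p=\nabla F(x)\ne0$, and take $G$ with leading term $(p\cdot z)^5$ at $x$. The function $\nabla^3G(\nabla F,\nabla F,\nabla F)$ belongs to $\cV$ by Lemma \ref{lem:HJ}(a). It vanishes to third order at $y$, while its leading term at $x$ is $60|p|^6(p\cdot z)^2$. This contradicts the assumption.

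Hence $\nabla F(x)=L\nabla F(y)$ for a linear map $L$ from a subspace of $E_l$ onto $E_i$. Since $n$ is the largest dimension, $L$ is an isomorphism of $E_l$ onto $E_i$.

If $\nabla F(x)=0$, this relation applied to $\Gamma(F,G)$, with $G$ arbitrary, gives $H_F(x)L=LH_F(y)$. By regularity, $H_F(x)$ can be any symmetric matrix $S$. So $L^{-1}SL$ is always symmetric, which means that $LL^*$ commutes with all such $S$. Therefore $LL^*=s^{-2}I$ for some $s>0$.

Put $\gamma(x+z)=y+L^{-1}z$ and $\tilde F=s^{-2}F\circ\gamma$. Then $s_\gamma=s$, the map $F\mapsto\tilde F$ commutes with $\Gamma$, and $\nabla\tilde F(x)=\nabla F(x)$. Suppose that, for all $F$, the derivatives of $\tilde F$ and $F$ of orders $1,\dots,k$ agree at $x$. Put $\tau_F=\nabla^{k+1}(\tilde F-F)(x)$. The assumption, applied to $\Gamma(F,G)$, gives
$$
\tau_F(\nabla G(x),z_1,\dots,z_k)+\tau_G(\nabla F(x),z_1,\dots,z_k)=0 .
$$
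In particular, $\tau_F=0$ if $\nabla F(x)=0$. So $\tau_F=\tau(\nabla F(x),\cdot,\dots,\cdot)$ for a multilinear form $\tau$. This form is antisymmetric in its first two arguments and symmetric in the second and third, and hence is zero. By induction and analyticity, $\tilde F-F$ is constant.
\end{proof}

The elements of $\Sigma$ that map $E_i$ onto itself form a group $\Sigma_i$, which contains the period lattice. Comparing oscillations and then suprema in \eqref{cov}, we see that $\Sigma_i$ consists of isometries that preserve every $F|_{E_i}$.

Near a regular point $x$, some $n$ functions from $\cV$ form coordinates on an open ball $\cO$ centered at $x$. If $\gamma\in\Sigma_i$ and $\gamma(\cO)$ meets $\cO$, then $\gamma$ fixes an open set and is the identity. So $\Sigma_i$ is discrete and has a bounded fundamental domain $D\subset E_i$.

Let $C\subset J$ be the set of those $l$ for which $E_l$ is the image of some $\gamma\in\Sigma$. Two elements of $\Sigma$ with the same image differ by an element of $\Sigma_i$. Consequently:
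\begin{itemize}
\item the balls $\gamma(\cO)$, $\gamma\in\Sigma$, are disjoint and form a locally finite family;
\item the sets $\gamma(D)$, $\gamma\in\Sigma$, tile the spaces $E_l$, $l\in C$, up to null sets.
\end{itemize}
For $h\in C_c^\infty(\cO)$, define $h^\sharp\in C^\infty(X)$ by $h^\sharp\circ\gamma=s_\gamma^2h$ on $\cO$ for all $\gamma\in\Sigma$, and $h^\sharp=0$ outside the balls $\gamma(\cO)$.

\begin{lemma}\label{lem:bump}
For every smaller concentric ball $\cO'\subset\cO$, there exist $f\in\bV$ and a non-negative $h\in C_c^\infty(\cO')$ such that $h(x)>0$ and $h^\sharp=\Gamma(f,f)$.
\end{lemma}

\begin{proof}
Let $K\subset X$ be the complement of the image of the balls $\gamma(\cO')$; it is compact. For $y\in K$, Lemma \ref{lem:link} gives $F\in\cV$ with $H_F(y)=0$ and $H_F(x)\ne0$. Choose a smooth $g$ vanishing near $0$, and $G'\in\cV$, such that $g(H_F(x))\nabla G'(x)\ne0$. Choose $G\in\cV$ with leading term $|z|^2/2$ at $x$. Then $\nabla G\cdot g(H_F)\nabla G'$ belongs to $\bV$, vanishes near $y$, and has a non-zero gradient at $x$.

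Two such functions $f,f'$, with gradients $p,p'\ne0$ at $x$, can be combined. Take a vector $e$ orthogonal to neither $p$ nor $p'$, and $G\in\cV$ with leading term $(e\cdot z)^3$ at $x$. The function $\Gamma(f,\Gamma(f',G))$ has gradient $6(e\cdot p)(e\cdot p')e\neq0$ at $x$. It vanishes on every open set on which $f$ or $f'$ vanishes.

By compactness, there is $f\in\bV$ that vanishes near $K$ and has $\nabla f(x)\ne0$. Relation \eqref{cov} extends to $\bV$ and gives $\Gamma(f,f)\circ\gamma=s_\gamma^2\Gamma(f,f)$. Let $h$ be the restriction of $\Gamma(f,f)$ to $\cO'$.
\end{proof}

\section{The Lie Algebra of the Equation}\label{sec:Lie}

Regard the elements of $\g$ as differential operators on $\R^d$. A {\em test functional} is a finite sum
\begin{equation}\label{test}
\ell(\cB)=\sum_k\int_{\R^d}(\cB\alpha_k)\,\beta_k\,dx,\qquad\alpha_k,\beta_k\in C_c^\infty(\R^d).
\end{equation}
Let $\bg$ be the space of differential operators with smooth real coefficients that are annihilated by every test functional annihilating $\g$.

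If $\ell$ is a test functional, so is $\ell([\,\cdot\,,\cB'])$ for every differential operator $\cB'$. This gives $[\bg,\cA]\subset\bg$ and $[\bg,\g]\subset\bg$, and then $[\bg,\bg]\subset\bg$. For $u,\psi\in C^\infty(\T)$, a partition of unity shows that $\langle\cB u,\psi\rangle$ agrees with a test functional on periodic operators $\cB$. So Lemma \ref{lem:brackets} holds for all periodic $\cB\in\bg$.

\begin{theorem}\label{th:Lie}
{\rm (a)} If equation \eqref{main} has no noise-free factor, then $\Delta\in\bg$.\\
{\rm (b)} If some $V_j$ is not constant and the equation is neither separable nor symmetric, then $C^\infty(\T)\subset\bg$.
\end{theorem}

\begin{proof}
Let $\cV$ be the space of all real-analytic functions on $\T$ that belong to $\bg+\R$. It contains every $V_j$, and it is a gradient algebra by \eqref{gamma}. Apply Theorem \ref{th:split} to $\cV$. Denote by $\nabla_l$ and $\Delta_l$ the gradient and the Laplacian along $E_l$. The main part of the proof is to show that
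\begin{equation}\label{goal}
\Delta':=\Delta_1+\dots+\Delta_r\in\bg .
\end{equation}

For $J\subset\{1,\dots,r\}$, let $X_J$ be the disjoint union of the tori $\T_l$, $l\in J$. Let $\cV_J$ consist of the functions on $X_J$ of the form $(f_l+c_l)_{l\in J}$, with $f\in\cV$ and $c_l\in\R$. This is a gradient algebra, and its regular points are dense by property 3 of Theorem \ref{th:split}. To a function $f$ on $X_J$ we assign the function $\widehat f(x)=\sum_{l\in J}f(x_l)$ on $\R^d$. This assignment commutes with $\Gamma$. Consider the statement
$$
(H_J)\qquad \widehat f\in\bg+\R\ \text{ for all }f\in\cV_J .
$$
It holds for $J=\{1,\dots,r\}$. Assume it for a non-empty $J$, and define $i,n,\Sigma,C,D$ for $\cV_J$ as in Section \ref{sec:loc}. In Steps 1 and 2 we prove $(H_{J\setminus C})$ and $\sum_{l\in C}\Delta_l\in\bg$. Since $i\in C$, induction then gives \eqref{goal}.

Let $\ell$ be any test functional \eqref{test} that annihilates $\g$. Define functions $\rho$ and $\omega$ on each $E_l$ by integrating, respectively,
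$$
\sum_k\alpha_k\beta_k\qquad\text{and}\qquad\sum_k\nabla_l\alpha_k\cdot\nabla_l\beta_k
$$
over $E_l^\perp$. For $z\in E_i$ put
$$
\rho_\pm(z)=\sum_{\gamma\in\Sigma}s_\gamma^{\,n\pm2}\rho(\gamma z),\qquad
\omega_0(z)=\sum_{\gamma\in\Sigma}s_\gamma^{\,n}\,\omega(\gamma z).
$$
The sums are locally finite, so these functions are continuous.

{\em Step 1: operators of order zero.} By $(H_J)$, \eqref{gamma}, and continuity, $\Gamma(\widehat f,\widehat f\,)\in\bg$ for all $f\in\bV_J$. Let $x\in E_i$ be regular, with its ball $\cO$. For $h\in C_c^\infty(\cO)$, a change of variables gives
$$
\ell\big(\widehat{h^\sharp}\big)=\int h\rho_+\,dz .
$$
The left side vanishes for the functions $h$ of Lemma \ref{lem:bump}. Shrinking $\cO'$ gives $\rho_+(x)=0$, and so $\rho_+\equiv0$. As $\ell$ is arbitrary,
\begin{equation}\label{allbumps}
\widehat{h^\sharp}\in\bg\quad\text{for all }h\in C_c^\infty(\cO).
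\end{equation}
Given $f\in\cV_J$, let $g=f-\min_{\T_l}f$ on $\T_l$ for $l\in C$, and $g=0$ on the other tori. By \eqref{cov}, $g\circ\gamma=s_\gamma^2g$ for $\gamma\in\Sigma$. Hence $\ell(\widehat g)=\int_Dg\rho_+\,dz=0$, and $\widehat g\in\bg$. Subtracting $\widehat g$ from $\widehat f$ proves $(H_{J\setminus C})$.

{\em Step 2: operators of order two.} Take a real $\chi\in C_c^\infty(\cO)$, a unit vector $\xi\in E_i$, and $\lambda\in\R$. Put $h=\chi e^{\mathrm i\lambda\xi\cdot z}$, write $\ad_\Delta=[\Delta,\cdot\,]$, and consider on $E_i$ the operator
$$
\cL(\lambda)=[\ad_\Delta^3h,\ \bar h].
$$
For a differential operator $\mathcal Q$ that is polynomial in $\lambda$, we call its total degree in $\lambda$ and the derivatives its {\em degree}. We have
$$
\ad_\Delta\big(e^{\mathrm i\lambda\xi\cdot z}\mathcal Q\big)=e^{\mathrm i\lambda\xi\cdot z}\big((2\mathrm i\lambda\partial_\xi-\lambda^2)\mathcal Q+[\Delta,\mathcal Q]\big),
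$$
and the degree of $[\Delta,\mathcal Q]$ exceeds that of $\mathcal Q$ by at most one. The exponentials cancel in $\cL(\lambda)$, which is therefore a polynomial in $\lambda$. Up to terms of degree at most five, it equals
$$
\chi^2\big((2\mathrm i\lambda\partial_\xi+\lambda^2)^3-(2\mathrm i\lambda\partial_\xi-\lambda^2)^3\big)
=2\lambda^6\chi^2-24\lambda^4\chi^2\partial_\xi^2 .
$$
With respect to the bilinear pairing, $\ad^3_\Delta h$ is antisymmetric, so $\cL(\lambda)$ is symmetric. A symmetric operator of order at most one is a function. Thus the coefficients of $\lambda^6$ and $\lambda^4$ in $\cL(\lambda)$ are
\begin{equation}\label{coeffs}
2\chi^2\qquad\text{and}\qquad-24\,\partial_\xi\,\chi^2\,\partial_\xi+\kappa,
\end{equation}
where $\kappa$ is a smooth function supported in $\cO$.

Now put $b=\widehat{h^\sharp}$. By \eqref{allbumps}, applied to the real and imaginary parts of $h$,
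\begin{equation}\label{zero}
\ell\big([\ad_\cA^3b,\ \bar b]\big)=0 .
\end{equation}
Expand $\ad_\cA=\theta\ad_\Delta+\ad_q$. The function $b$ is a locally finite sum of pieces indexed by $\gamma\in\Sigma$. On each piece, $\ad_\Delta$ raises the degree by at most two, and $\ad_q$ lowers it by at least one. So the terms containing $q$ contribute $O(\lambda^3)$ to \eqref{zero} as $\lambda\to\infty$.

In the term without $q$, operators coming from different $\gamma$ commute, because they act on different variables or have disjoint supports. Each of the two factors $b$, $\bar b$ carries the weight $s_\gamma^2$, and each Laplacian carries $s_\gamma^{-2}$. Hence this term is $\theta^3\sum_\gamma s_\gamma^{-2}\cL_\gamma(\lambda)$, where $\cL_\gamma$ is the operator $\cL$ carried by $\gamma$ to the corresponding variable $x_l$. It follows that the polynomial $\sum_\gamma s_\gamma^{-2}\ell(\cL_\gamma(\lambda))$ has degree at most three.

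By \eqref{coeffs}, its coefficient of $\lambda^6$ is $2\int\chi^2\rho_-\,dz$. Since $\chi$ is arbitrary, $\rho_-=0$ on $\cO$. So $\kappa$ contributes $\int\kappa\rho_-\,dz=0$ to the coefficient of $\lambda^4$. The map $\gamma$ carries $s_\gamma^{-1}\partial_\xi$ to the derivative along a unit vector. Integrating by parts in the coefficient of $\lambda^4$, and summing over an orthonormal basis of vectors $\xi$, we get $\int\chi^2\omega_0\,dz=0$. Thus $\omega_0$ vanishes at all regular points, and so everywhere. Therefore
$$
\ell\Big(\sum_{l\in C}\Delta_l\Big)=-\sum_{l\in C}\int_{E_l}\omega=-\int_D\omega_0\,dz=0 .
$$
This completes the induction and proves \eqref{goal}.

{\em Step 3: the potential.} By \eqref{goal}, $[\Delta',q]=[\Delta',\cA]\in\bg$. Every $f\in\cV$ is constant along $E_0$, so $[[\Delta',q],f]=2\Gamma(q,f)$. Thus
\begin{equation}\label{qf}
\Gamma(q,f)\in\cV\quad\text{for all }f\in\cV .
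\end{equation}
Let $l\ge1$, $\xi\in E_l$, and $\eta\perp E_l$. For almost every $x$, there is $f\in\cV$ with leading term $(\xi\cdot z)^2/2$ at $x$. Both $f$ and $\Gamma(q,f)$ split along $E_l$, so
$$
0=\partial_\xi\partial_\eta\Gamma(q,f)(x)=|\xi|^2\,\partial_\xi\partial_\eta q(x).
$$
Hence $q$ splits along $E_1,\dots,E_r$, and therefore along $E_0$. The $V_j$ are constant along $E_0$. If there is no noise-free factor, then $E_0=\{0\}$ and $\Delta=\Delta'$. This proves (a).

Under the assumptions of (b), we have $r\ge1$, and non-separability gives $E_1=\R^d$. Then $\Sigma$ is a group of isometries of $\R^d$ that preserve every $f\in\cV$. For $\gamma\in\Sigma$, \eqref{qf} gives
$$
\Gamma(q\circ\gamma,f)=\Gamma(q,f)\circ\gamma=\Gamma(q,f).
$$
The gradients of the functions $f\in\cV$ span $\R^d$ almost everywhere, so $q\circ\gamma-q$ is constant. Comparing suprema shows that the constant is zero. Thus $\gamma$ preserves $q$ and all $V_j$.

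Every translation acts on $\T$, and the equation is not symmetric. So the translations in $\Sigma$ form exactly the lattice $2\pi\Z^d$. They are a normal subgroup of $\Sigma$. Hence every $\gamma\in\Sigma$ acts on $\T$, and must act as the identity. Therefore $\Sigma=2\pi\Z^d$, and $\rho_+$ is the periodization of $\rho$. By Step 1, $\ell(f)=\int_Df\rho_+\,dz=0$ for every $f\in C^\infty(\T)$. This proves (b).
\end{proof}

\section{Densities and Exact Estimators}\label{sec:main}

We begin with the criterion for the absence of any deterministic relation between finitely many measurements.

\begin{theorem}\label{th:density}
Let $c,V_1,\dots,V_m$ be real-analytic on $\T$, and let $\theta>0$. The following conditions are equivalent.
\begin{enumerate}
\item For every $u_0\ne0$, every non-redundant finite sample has a density with respect to the Lebesgue measure.
\item Some $V_j$ is not constant, and equation \eqref{main} is neither separable nor symmetric.
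\end{enumerate}
\end{theorem}

\begin{proof}
Assume condition 2, and let $w,a,\psi$ be as in Lemma \ref{lem:brackets}. By Theorem \ref{th:Lie}(b), $u(t)\psi(t)=0$ for $t\in(0,T)\setminus\{t_1,\dots,t_N\}$. By Lemma \ref{lem:path}, $u(t)$ is a non-zero analytic function, so $\psi(t)=0$.

Suppose that $a\ne0$, and let $t^*$ be the largest $t_i$ with $a_i\ne0$. As $t\uparrow t^*$, $\psi(t)$ converges in the sense of distributions to $\sum_{t_i=t^*}a_i\varphi_i$. This limit is not zero, because the sample is non-redundant. So $a=0$, and $D_wY$ has rank $N$. Condition 1 follows from Lemma \ref{lem:laws}(a).

Now suppose that condition 2 fails, and take $u_0=1$. If all $V_j$ are constant, then $u(t)=e^{W(t)\cdot V}e^{t\cA}1$, and the ratio of two point values at time $T$ is deterministic. If $\gamma$ is a symmetry, then $u(T,\gamma x)=u(T,x)$. If the coefficients split along a proper non-zero subspace $E$, then $u=u'u''$. Here $u'$ and $u''$ solve the Stratonovich equations with coefficients $q',V_j'$ and $q'',V_j''$ and initial value $1$. They are constant along $E^\perp$ and $E$, respectively, so
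$$
u(T,0)\,u(T,y+z)=u(T,y)\,u(T,z),\qquad y\in E,\ z\in E^\perp .
$$
In each case, the values of $u(T)$ at finitely many distinct points lie in a fixed set of Lebesgue measure zero.
\end{proof}

The classification of exact estimators is as follows.

\begin{theorem}\label{th:exact}
Let $c,V_1,\dots,V_m$ be real-analytic on $\T$.
\begin{enumerate}
\item Suppose that equation \eqref{main} has no noise-free factor. Then, for every $u_0\in L_2(\T)$ and every finite sample $Y$, the family $\mathbf P^\theta$, $\theta>0$, is dominated. It is continuous in total variation outside a discrete set of values of $\theta$. For every Borel function $\widehat\theta:\R^N\to\R$,
$$
\mathbf P^\theta\big(\widehat\theta=\theta\big)=0\quad\text{for all but countably many }\theta .
$$
\item Suppose that the equation has a noise-free factor. Then there is $k\in\Z^d\setminus\{0\}$ with the following property. For $u_0=2+\cos(k\cdot x)$ and $y=\pi k/|k|^2$, the ratio $u(t,0)/u(t,y)$ is a deterministic function of $\theta$. On any given compact interval in $(0,\infty)$, this function is strictly monotone for all small $t>0$. If $c$ is constant, then, for all $\theta>0$ and $t\in(0,T]$,
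\begin{equation}\label{closed}
\theta=\frac1{t|k|^2}\ln\frac{u(t,0)+u(t,y)}{2\,\big(u(t,0)-u(t,y)\big)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In case 1, Theorem \ref{th:Lie}(a) applies for every $\theta$. Let $w,a,\psi$ be as in Lemma \ref{lem:brackets}. Then $\langle\Delta u(t),\psi(t)\rangle=0$ for almost all $t$, and $a\cdot\partial_\theta Y=0$ by \eqref{derivs}. So $\partial_\theta Y$ lies in the range of $D_wY$, and Lemma \ref{lem:laws}(b) gives the first two claims. The sets $\{\widehat\theta=\theta\}$ are disjoint, so the dominating measure charges at most countably many of them.

In case 2, let $E$ be a subspace as in the definition of a noise-free factor, and write $q=q'+q''$ accordingly. If $q'$ is not constant, then $E$ contains one of its non-zero frequencies $k$. If $q'$ is constant, enlarge $E$ to the orthogonal complement of all frequencies of $q,V_1,\dots,V_m$. The new subspace still satisfies the definition. It is given by linear equations with integer coefficients, so it contains an integer vector $k\ne0$.

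The solution is $u=u'u''$. The factor $u'(t)=e^{t(\theta\Delta+q')}u_0$ is deterministic and constant along $E^\perp$. The factor $u''$ solves the Stratonovich equation with coefficients $q'',V_j$ and initial value $1$, and it is constant along $E$. Both are positive by the maximum principle. Since $y\in E$,
$$
R(t,\theta):=\ln\frac{u(t,0)}{u(t,y)}=\ln\frac{u'(t,0)}{u'(t,y)}
$$
is deterministic. It is smooth up to $t=0$, with $R(0,\theta)=\ln3$ and $\partial_\theta\partial_tR(0,\theta)=-\frac43|k|^2$. So $\partial_\theta R<0$ on a given compact interval when $t>0$ is small.

If $c$ is constant, then $q$ is constant along $E$, and we can take $q'=0$. Then $u'=2+e^{-\theta|k|^2t}\cos(k\cdot x)$, which gives \eqref{closed}.
\end{proof}

\begin{remark}
The theorems concern finite samples and make no claim about the observation of a whole path or a whole profile $u(T)$. Smoothness of the densities and local asymptotic normality are not addressed. Analyticity and flatness are essential in Section \ref{sec:grad}, and we do not know the classification for merely smooth coefficients or for general domains.
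\end{remark}

Three examples show how the conditions are checked. In the first, an arbitrarily small spatial variation of the noise destroys every estimator of the type \eqref{CLformula}.

\begin{example}
Consider
$$
du-\theta u_{xx}\,dt=(1+\varepsilon\cos x)\,u\,dW(t),\qquad x\in(0,\pi),
$$
with zero boundary conditions. The odd extension of $u$ solves the same equation on the circle. For $\varepsilon\ne0$ there is no noise-free factor. So, for every initial condition, no finite collection of sine coefficients and point values determines $\theta$. The same reflection applies to the cube $(0,\pi)^d$ whenever the coefficients extend to analytic functions on $\T$ that are even in each variable.
\end{example}

The second example shows that, for $d\ge2$, an equation need not be diagonalizable to have a closed-form exact estimator.

\begin{example}
Let $d=2$, $m=1$, $V_1=\cos x_1$, and $c=\varepsilon\cos(x_1+x_2)$. Multiplication by $V_1$ has no eigenfunctions, so the equation is not diagonalizable. For $\varepsilon=0$, the $x_2$-axis gives a noise-free factor, and \eqref{closed} holds with $k=(0,1)$. For $\varepsilon\ne0$, the function $q$ does not split along this axis. No finite sample then determines $\theta$, although the noise is still independent of $x_2$.
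\end{example}

The last example shows that one Wiener process can produce densities in every dimension, and that the It\^o correction can be decisive.

\begin{example}
Let $m=1$, $c=0$, and
$$
V_1(x)=\sum_{j=1}^d j\,(\cos x_j+\sin2x_j).
$$
The linear part of an isometry of $\T$ is a signed permutation. If the isometry preserves $V_1$, the distinct amplitudes force this permutation to be trivial. The terms $\cos x_j$ then exclude shifts, and the terms $\sin2x_j$ exclude reflections. So the equation is not symmetric.

The function $V_1$ splits only along coordinate subspaces, while $q=-V_1^2/2$ has $\partial_j\partial_kq\not\equiv0$ for $j\ne k$. So the equation is not separable, and every non-redundant finite sample of a non-zero solution has a density.

For $d\ge2$, the Stratonovich equation with the same noise, which corresponds to $c=V_1^2/2$, is separable. Some of its non-redundant samples therefore have no density. It has no noise-free factor, however, and no finite sample determines $\theta$.
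\end{example}

\begin{thebibliography}{99}

\bibitem{AKSS} A. Agrachev, S. Kuksin, A. Sarychev, A. Shirikyan, On finite-dimensional projections of distributions for solutions of randomly forced 2D Navier--Stokes equations, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007), 399--415.

\bibitem{BT} F. Baudoin, J. Teichmann, Hypoellipticity in infinite dimensions and an application in interest rate theory, {\em Ann. Appl. Probab.} 15 (2005), 1765--1777.

\bibitem{BDP} R. Buffe, A. Duca, H. Parada, Saturating spaces for the squared-gradient nonlinearity on compact Riemannian manifolds via Nash embeddings, arXiv:2610.29952.

\bibitem{CCG} Z. Cheng, I. Cialenco, R. Gong, Bayesian estimations for diagonalizable bilinear SPDEs, {\em Stochastic Process. Appl.} 130 (2020), 845--877.

\bibitem{C10} I. Cialenco, Parameter estimation for SPDEs with multiplicative fractional noise, {\em Stoch. Dyn.} 10 (2010), 561--576.

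\bibitem{C18} I. Cialenco, Statistical inference for SPDEs: an overview, {\em Stat. Inference Stoch. Process.} 21 (2018), 309--329.

\bibitem{CL} I. Cialenco, S. V. Lototsky, Parameter estimation in diagonalizable bilinear stochastic parabolic equations, {\em Stat. Inference Stoch. Process.} 12 (2009), 203--219.

\bibitem{DLS} Yu. A. Davydov, M. A. Lifshits, N. V. Smorodina, {\em Local Properties of Distributions of Stochastic Functionals}, Amer. Math. Soc., 1998.

\bibitem{DN} A. Duca, V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation, arXiv:2101.12103.

\bibitem{GH} A. Gerasimovi\v cs, M. Hairer, H\"ormander's theorem for semilinear SPDEs, {\em Electron. J. Probab.} 24 (2019); arXiv:1811.06339.

\bibitem{HKR} M. Huebner, R. Khasminskii, B. L. Rozovskii, Two examples of parameter estimation for stochastic partial differential equations, in {\em Stochastic Processes}, Springer, 1993, 149--160.

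\bibitem{HR} M. Huebner, B. L. Rozovskii, On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, {\em Probab. Theory Related Fields} 103 (1995), 143--163.

\bibitem{IK} I. A. Ibragimov, R. Z. Khasminskii, {\em Statistical Estimation: Asymptotic Theory}, Springer, 1981.

\bibitem{JR} J. Jan\'ak, M. Rei\ss, Parameter estimation for the stochastic heat equation with multiplicative noise from local measurements, arXiv:2303.00074.

\bibitem{LM} J.-L. Lions, B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, {\em Math. Scand.} 8 (1960), 277--286.

\bibitem{LR} S. V. Lototsky, B. L. Rozovskii, Spectral asymptotics of some functionals arising in statistical inference for SPDEs, {\em Stochastic Process. Appl.} 79 (1999), 69--94.

\bibitem{MP} J. C. Mattingly, \'E. Pardoux, Malliavin calculus for the stochastic 2D Navier--Stokes equation, {\em Comm. Pure Appl. Math.} 59 (2006), 1742--1790.

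\bibitem{MM} R. I. McLachlan, A. Murua, The Lie algebra of classical mechanics, arXiv:1905.07554.

\bibitem{O} D. Ocone, Stochastic calculus of variations for stochastic partial differential equations, {\em J. Funct. Anal.} 79 (1988), 288--331.

\bibitem{P} H. Parada, Small-time approximate controllability of bilinear Schr\"odinger equations on compact normal homogeneous spaces, arXiv:2610.29940.

\bibitem{PT} J. Posp\'\i\v sil, R. Tribe, Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise, {\em Stoch. Anal. Appl.} 25 (2007), 593--611.

\bibitem{SS} I. M. Singer, S. Sternberg, The infinite groups of Lie and Cartan, Part I (The transitive groups), {\em J. Analyse Math.} 15 (1965), 1--114.

\end{thebibliography}

\end{document}
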